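# A short probabilistic analysis of the generalised assignment problem

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorems of Dyer and Frieze on the random generalised assignment problem. The number of machines is fixed, the coefficients are independent and uniform in $[0,1]$, and the capacities are proportional to the number $n$ of jobs and lie strictly inside the asymptotically feasible region. We show that the expected integrality gap is $O((\log n)^2/n)$, with a stronger tail bound than the original one. We also show that branch-and-bound solves the problem in polynomially many arithmetic operations with probability $1-O(1/n)$. The main step is a one-paragraph argument about random subset sums.

*Key words:* Probabilistic analysis, generalised assignment, integrality gap, random subset sums.

## 1. Introduction

The *generalised assignment problem* places $n$ jobs (columns) on $m$ machines (rows):

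$$
\begin{aligned}
\text{Maximise}\quad & cx=\sum_{i,j}c_{ij}x_{ij}\\
\text{subject to}\quad & (Ax)_i=\sum_j a_{ij}x_{ij}\le b_i=\beta_i n, && i=1,\dots,m,\\
& \sum_i x_{ij}=1, && j=1,\dots,n,\\
& x_{ij}\in\{0,1\}.
\end{aligned}\tag{1}
$$

Its linear programming (LP) relaxation is

$$\text{(1) with } x_{ij}\ge0 \text{ in place of } x_{ij}\in\{0,1\}.\tag{2}$$

We work in the model of Dyer and Frieze [8]. The $a_{ij}$ and $c_{ij}$ are independent and uniform in $[0,1]$, the numbers $m\ge2$ and $\beta_i$ are fixed, and $n\to\infty$. Problem (1) is *$\eta$-feasible* if, with probability tending to 1, (2) is feasible when every $\beta_i$ is replaced by $\beta_i-\eta$.

The analysis in [8] follows work on knapsack problems by Lueker [10], Goldberg and Marchetti-Spaccamela [9], and Dyer and Frieze [7]. Its plan, which we keep, is to round the LP solution and then repair the loads using $O(\log n)$ columns of small reduced cost. The repair needs a theorem on subset sums of random vectors. The one used in [8] is imported from [7], has a second-moment proof, and succeeds only with constant probability. Borst, Dadush, Huiberts and Tiwari [3] sharpened it using a local limit theorem. Borst, Dadush and Mikulincer [4] obtained high success probability by Fourier analysis and applied it to other random integer programs. See also [1].

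We replace this ingredient by Lemma 5, which is proved in full. Like Lueker [11] and da Cunha et al. [5] in one dimension, we follow the volume covered by approximate subset sums. The growth estimate and the truncation that we use have counterparts there. Those papers continue with a martingale tail inequality and a two-phase analysis respectively. We observe instead that *the ratio of uncovered to covered volume contracts in expectation at every step*, in any dimension, so Markov's inequality finishes the proof. We have not found this observation in the literature.

Lemma 5 is strong enough to hold simultaneously for all targets and for a whole grid of dual vectors. We therefore never condition on the LP solution. The enumeration of dual bases, the perturbed LP and the rejection of candidate blocks in [8] all become unnecessary. The use of a grid and the best-bound argument follow Dey, Dubey and Molinaro [6], and our count of near-optimal assignments by an exponential moment follows [3].

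Let $z_{IP}$ and $z_{LP}$ be the optimal values of (1) and (2), and put $\Delta=z_{LP}-z_{IP}$. Let $\mathcal N$ be the number of variables in which the two optimal solutions differ; these solutions are almost surely unique. If (1) is infeasible we assign the worst values, $\Delta=n$ and $\mathcal N=mn$. Logarithms are natural.

**Theorem 1.** *Suppose that (1) is $\eta$-feasible, where $\eta>0$. There are constants $\alpha(m,\eta)$ and $\sigma(m,\eta)$ such that, for large $n$,*

(a) $\Pr\big(\Delta>t\alpha(\log n)^2/n\big)<n^{-t}$ *for* $t=1,2,\dots,\lfloor n/(\log n)^2\rfloor$;

(b) $E(\Delta)<2\alpha(\log n)^2/n$;

(c) $E(\mathcal N)<\sigma\log n$.

This contains Theorem 1 of [8], which has $p^t$, for a constant $p(m)<1$, in place of $n^{-t}$. In the text of [8] available to us, the bound on $E(\Delta)$ is stated with $\log n$ rather than $(\log n)^2$. That is a misprint. Its proof, inequality (11) of [8], gives $(\log n)^2$, and we show in Section 6 that the version with $\log n$ is false.

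**Theorem 2.** *Suppose that (1) is $\eta$-feasible, where $\eta>0$. There is a constant $d(m,\eta)$ such that, for large $n$ and with probability at least $1-3/n$, a branch-and-bound algorithm finds a proven optimal solution in $O(n^d)$ arithmetic operations.*

This contains Theorem 2 of [8], where the failure probability is a constant $\tau$ and the exponent depends on $\tau$.

Section 2 collects the facts we need about (2). Theorems 1 and 2 are proved in Sections 3 and 4. Section 5 treats other distributions, and Section 6 contains some remarks.

Besides elementary LP theory, we use two standard inequalities [12].

- *Chernoff's inequality.* A sum of independent indicators with mean at least $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.
- *The bounded differences inequality.* Let $Y$ be a function of $n$ independent arguments, each of which can change $Y$ by at most 1. Then, for $s>0$, each of the events $Y\ge E(Y)+s$ and $Y\le E(Y)-s$ has probability at most $e^{-2s^2/n}$.

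## 2. Linear programming preliminaries

We may assume $\eta\le1$, and we take $n$ large throughout. A *fractional assignment* is a non-negative matrix $x$ whose columns each sum to 1. It is an *assignment* if it is zero-one. Neither is required to satisfy $Ax\le b$.

For a vector $u\ge0$ in $\mathbb R^m$, define

$$v_{ij}(u)=c_{ij}-u_ia_{ij},\qquad L(u)=u\cdot b+\sum_j\max_i v_{ij}(u).$$

The *reduced costs* are $r_{ij}=\max_h v_{hj}(u)-v_{ij}(u)\ge0$, and we write $R(x)=\sum_{i,j} r_{ij}x_{ij}$. Every fractional assignment satisfies

$$L(u)-cx=R(x)+u\cdot(b-Ax).\tag{3}$$

When (2) is feasible, let $x^*$ be its optimal basic solution and let $u$ minimise $L$. By duality $L(u)=z_{LP}$, so (3) gives $R(x^*)=0$ and $u\cdot b=u\cdot Ax^*$. Hence

$$z_{LP}-cx=R(x)+u\cdot(Ax^*-Ax).\tag{4}$$

The next lemma is essentially due to Benders and van Nunen [2].

**Lemma 3.** *If (2) is feasible, there is an assignment $\xi$ that differs from $x^*$ in at most $m$ columns and satisfies $R(\xi)=0$ and $Ax^*-A\xi\in[-m,m]^m$.*

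**Proof.** With slack variables, (2) has $m+n$ equations, so at most $m+n$ entries of $x^*$ are positive. Every column contains a positive entry, so at most $m$ columns contain more than one. Let $\xi$ select a positive entry of $x^*$ in each column. These entries have reduced cost zero, and each altered column changes each load by at most 1. $\square$

Let $\mathcal E$ be the event that some fractional assignment has $(Ax)_i\le b_i-\eta n/2$ for all $i$. The second part of the following lemma is the dual bound of [8].

**Lemma 4.** *The event $\mathcal E$ fails with probability at most $e^{-\eta^2n/8}$. If it holds, then $\sum_i u_i\le2/\eta$.*

**Proof.** Let $Y=\min_x\max_i\big((Ax)_i-b_i\big)$, the minimum being over fractional assignments. Changing one column of the data changes $Y$ by at most 1. Since $\Pr(Y\le-\eta n)\to1$, the bounded differences inequality forces $E(Y)\le-3\eta n/4$. A second application gives $\Pr(Y>-\eta n/2)\le e^{-\eta^2n/8}$.

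If $x$ witnesses $\mathcal E$, then (3) gives $n\ge z_{LP}-cx\ge\frac12\eta n\sum_iu_i$. $\square$

Let $\Gamma$ be the grid of points of $[0,2/\eta]^m$ whose coordinates are multiples of $1/n$, so that $|\Gamma|\le n^{2m}$. On $\mathcal E$, rounding $u$ down gives a point $w\in\Gamma$ with $0\le v_{ij}(w)-v_{ij}(u)\le1/n$. Consequently

$$v_{hj}(u)-v_{ij}(u)\ \text{ is within } 1/n \text{ of }\ v_{hj}(w)-v_{ij}(w)\qquad\text{for all }h,i,j.\tag{5}$$

## 3. Proof of Theorem 1

We begin with the subset sum lemma. Put $Q=[-m-1,m+1]^m$, and write $|C|$ for the volume of a set $C\subseteq\mathbb R^m$. Say that vectors $X_1,\dots,X_k\in\mathbb R^m$ form an *$\varepsilon$-cover* if, for every $y\in[-m,m]^m$, there is $S\subseteq\{1,\dots,k\}$ with

$$y-\sum_{s\in S}X_s\in[0,2\varepsilon]^m.$$

**Lemma 5.** *Let $0<\varepsilon\le1$, and let $X_1,\dots,X_k$ be independent random vectors, each having density at least $\rho>0$ on $2Q$. They fail to form an $\varepsilon$-cover with probability at most $|Q|^2\varepsilon^{-2m}e^{-\rho k}$.*

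**Proof.** Define

$$C_0=[0,\varepsilon]^m,\qquad C_{s+1}=C_s\cup\big((C_s+X_{s+1})\cap Q\big),\qquad \phi_s=\frac{|Q\setminus C_s|}{|C_s|}=\frac{|Q|}{|C_s|}-1.$$

Condition on $X_1,\dots,X_s$, and let $g=|C_{s+1}|-|C_s|$. For $z\in Q$ we have $z-C_s\subseteq2Q$, so

$$E(g)=\int_{Q\setminus C_s}\Pr(X_{s+1}\in z-C_s)\,dz\ \ge\ \rho\,|C_s|\,|Q\setminus C_s|.$$

Since $|C_{s+1}|\le2|C_s|$ and $|Q|\ge2$, we also have

$$\phi_s-\phi_{s+1}=\frac{|Q|\,g}{|C_s|\,|C_{s+1}|}\ \ge\ \frac{g}{|C_s|^2}.$$

Together these give $E(\phi_{s+1}\mid X_1,\dots,X_s)\le(1-\rho)\phi_s$. Hence $E(\phi_k)\le|Q|\varepsilon^{-m}e^{-\rho k}$. By Markov's inequality, outside an event of the stated probability,

$$|Q\setminus C_k|\le|Q|\phi_k<\varepsilon^m.$$

In that case, for every $y\in[-m,m]^m$, the cube $y-C_0\subseteq Q$ meets $C_k$. Every point of $C_k$ is a subset sum plus a point of $C_0$. So $y$ is a subset sum plus a point of $C_0+C_0=[0,2\varepsilon]^m$. $\square$

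We now fix the constants. Put $\gamma=\eta/8$, and let $\ell$ be the least integer with $\ell\gamma>2m+2$. Let $X\in\mathbb R^m$ have independent coordinates, each the sum of $2\ell$ independent variables, of which $\ell$ are uniform in $[0,\gamma]$ and $\ell$ are uniform in $[-\gamma,0]$. The density of $X$ is continuous and positive on $(-\ell\gamma,\ell\gamma)^m$. It is therefore at least some $\rho=\rho(m,\eta)\in(0,1)$ on $2Q$. Put $k=\lceil7m\rho^{-1}\log n\rceil$. By Lemma 5,

$$\Pr\big(k\text{ independent copies of }X\text{ do not form a }(1/n)\text{-cover}\big)\le|Q|^2n^{-5m}\le n^{-4m}.\tag{6}$$

Given $t$ as in (a), put

$$q=4^{1-m}\gamma^2,\qquad \delta=\frac{8\ell kt}{qn}.$$

Then $1/n<\delta\le1/8$ for large $n$, uniformly in $t$, because $\delta=O(1/\log n)$.

The repair will use columns of the following kind, adapted from the cyclic exchanges of [8]. Row indices are taken modulo $m$. For $w\in\Gamma$, column $j$ is a *switch of type $i$* if

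(i) $a_{ij}\le\gamma$ and $a_{i+1,j}\le\gamma$;

(ii) $\frac12\le v_{ij}(w)\le\frac34$ and $\delta\le v_{ij}(w)-v_{i+1,j}(w)\le2\delta$;

(iii) $c_{hj}\le\frac14$ for all $h\ne i,i+1$.

In such a column $v_{ij}(w)$ exceeds every other $v_{hj}(w)$ by at least $\delta$, so the type is unique. To *flip* the switch is to move it from row $i$ to row $i+1$. A *block* consists of $\ell$ switches of each of the $m$ types. Its *shift* is the change in the load vector caused by flipping all its switches.

**Lemma 6.** *With probability at least $1-(m+1)n^{-4t}$, for every $w\in\Gamma$ there are $k$ disjoint blocks whose shifts form a $(1/n)$-cover.*

**Proof.** Fix $w$, and condition on values $a_{ij},a_{i+1,j}$ satisfying (i). Every coordinate of $w$ is at most $1/(4\gamma)$. So $v_{ij}(w)$ and $v_{i+1,j}(w)$ are independent, and each is uniform on a unit interval containing $[0,\frac34]$. Thus (ii) and (iii) hold with probability exactly $\frac14\cdot\delta\cdot4^{2-m}$, whatever the two values were. It follows that a column has type $i$ with probability $q\delta$. It also follows that, given this type, the pair $(a_{ij},a_{i+1,j})$ is uniform in $[0,\gamma]^2$.

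The expected number of switches of each type is $8\ell kt$. By Chernoff's inequality there are at least $\ell kt$ of every type, except with probability $me^{-\ell kt}\le mn^{-4mt}$.

Now condition on the type, if any, of every column, and suppose that there are this many. The columns remain independent. Using only the types, form $t$ families of $k$ blocks, with all the blocks disjoint. When a block is flipped, row $i$ gains the $\ell$ values $a_{ij}$ from its switches of type $i-1$ and loses the $\ell$ values $a_{ij}$ from its switches of type $i$. So the shifts are independent copies of $X$. By (6), all $t$ families fail to give a $(1/n)$-cover with probability at most $n^{-4mt}$.

Summing over $w$, the failure probability is at most $(m+1)n^{2m-4mt}\le(m+1)n^{-4t}$. $\square$

**Proof of (a).** Since $t\log n=o(n)$, the event $\mathcal E$ and the conclusion of Lemma 6 both hold except with probability at most

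$$e^{-\eta^2n/8}+(m+1)n^{-4t}<n^{-t}.$$

Suppose that they hold. Let $w$ be the rounding of $u$, and take the $k$ blocks for this $w$. If column $j$ is a switch of type $i$, then (5) and $\delta>1/n$ show that $r_{hj}>0$ for all $h\ne i$, and that $r_{i+1,j}\le3\delta$. So $\xi$ places this column in row $i$, and flipping it adds at most $3\delta$ to $R$.

Apply the covering property to $y=Ax^*-A\xi$. By flipping some of the $k$ blocks in $\xi$, we obtain an assignment $x$ with

$$Ax^*-Ax\in[0,2/n]^m,\qquad R(x)\le3\delta m\ell k.$$

As $Ax\le Ax^*\le b$, this $x$ is feasible in (1). By (4) and Lemma 4,

$$\Delta\le3\delta m\ell k+\frac4{\eta n}=\frac{24m\ell^2k^2t}{qn}+\frac4{\eta n}\le\frac{t\alpha(\log n)^2}{n}$$

for a suitable $\alpha=\alpha(m,\eta)\ge1$. $\square$

**Proof of (b).** Put $G=\alpha(\log n)^2/n$. Since $\Delta\le n$, the cases $t=1,2$ of (a) give

$$E(\Delta)\le G+G\Pr(\Delta>G)+n\Pr(\Delta>2G)\le G+\frac Gn+\frac1n<2G.\qquad\square$$

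Part (c) and Theorem 2 both follow from a single count. Let $H$ be the number of assignments $x$, feasible or not, with $R(x)\le\Delta$.

**Lemma 7.** *Let $\lambda=n/\log n$. There is a random variable $W\ge1$ with $E(W)\le n^{3m^2}$ such that $H\le e^{\lambda\Delta}W$ whenever $\mathcal E$ holds.*

**Proof.** For $w\in\Gamma$ put

$$Z(w)=\prod_{j=1}^n\Big(1+e^{\lambda/n}\sum_{h<i}e^{-\lambda|v_{hj}(w)-v_{ij}(w)|}\Big),\qquad W=\sum_{w\in\Gamma}Z(w).$$

Each difference $v_{hj}(w)-v_{ij}(w)$ has density at most 1, as we see by conditioning on everything except $c_{ij}$. So each term of the inner sum has mean at most $2/\lambda$. The columns are independent, and therefore

$$E(Z(w))\le\exp\big(m(m-1)e^{\lambda/n}n/\lambda\big).\tag{7}$$

This is at most $n^{2m^2}$, which gives $E(W)\le n^{2m^2+2m}\le n^{3m^2}$.

Suppose that $\mathcal E$ holds, and let $w$ be the rounding of $u$. In column $j$, choose a row $h$ with $r_{hj}=0$. By (5), every other row $i$ has $r_{ij}\ge|v_{hj}(w)-v_{ij}(w)|-1/n$. Summing over all assignments $x$, we get

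$$e^{-\lambda\Delta}H\le\sum_xe^{-\lambda R(x)}=\prod_j\sum_ie^{-\lambda r_{ij}}\le Z(w)\le W.\qquad\square$$

**Proof of (c).** Suppose that $\mathcal E$ holds and that (1) is feasible, with optimal solution $\hat x$. By (3), $R(\hat x)\le\Delta$. Let $\hat x$ differ from $\xi$ in $D$ columns, so that $\mathcal N\le m(D+m)$.

There are $2^D$ assignments that agree in each column with either $\hat x$ or $\xi$. All of them have $R\le\Delta$, because $R(\xi)=0$. Thus $2^D\le H$, and Lemma 7 gives

$$D\log2\le\lambda\Delta+\log W.$$

The right side is always non-negative. By (b) and Jensen's inequality, its mean is at most $(2\alpha+3m^2)\log n$.

By Lemma 4 and (a), our supposition fails with probability at most $2/n$. That case contributes at most $2m$ to $E(\mathcal N)$. Hence $E(\mathcal N)<\sigma\log n$ for a suitable $\sigma(m,\eta)$. $\square$

## 4. Proof of Theorem 2

A *node* is a placement of columns $1,\dots,j$, for some $0\le j\le n$. Its *bound* is $L(u)$ minus the sum of the reduced costs of the entries it selects. By (3), for any $u\ge0$, no feasible completion of a node has value greater than this bound. So the following algorithm always returns a proven optimum or correctly reports infeasibility.

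**Algorithm.**

*Step 1.* Consider the $O(n)$ hyperplanes $v_{hj}(u)=v_{ij}(u)$ and $u_i=0$ in $\mathbb R^m$. Among the non-negative vertices of their arrangement, choose $u$ with least $L(u)$. Open the empty node.

*Step 2.* Stop if no node is open, or if the best feasible solution found so far has value at least the bound of every open node.

*Step 3.* Remove an open node of largest bound. If $j<n$, open its $m$ children. If $j=n$, test it for feasibility and update the best solution. Return to Step 2.

Step 1 takes $O(n^{m+1})$ operations. Suppose that (1) is feasible. Then $L$ is bounded below on the non-negative orthant and is affine on each cell of the arrangement, so Step 1 finds a minimiser of $L$.

Every node removed in Step 3 has bound at least $z_{IP}$. Indeed, until an optimal solution has been found, that solution or one of its ancestors is open. After that, Step 2 applies. A removed node therefore has total reduced cost at most $\Delta$, and it extends by entries of reduced cost zero to an assignment counted by $H$. So at most $(n+1)H$ nodes are removed. With the open nodes kept in a heap, each removal costs $O(n)$ operations.

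By Lemma 4, Theorem 1(a) and Markov's inequality, with probability at least $1-3/n$ we have simultaneously

$$\mathcal E,\qquad \Delta\le\alpha(\log n)^2/n,\qquad W\le n^{3m^2+1}.$$

Then (1) is feasible, and $H\le n^{\alpha+3m^2+1}$ by Lemma 7. The theorem follows with $d=\alpha+3m^2+3$. $\square$

## 5. Extension to more general distributions

Suppose that the coefficients are independent, that the $a_{ij}$ share one density on $[0,1]$ and the $c_{ij}$ another, and that both densities lie between $\kappa$ and $1/\kappa$, where $\kappa>0$. If (1) is $\eta$-feasible in this model, then Theorems 1 and 2 still hold, with constants that also depend on $\kappa$.

Only Lemmas 6 and 7 need attention. The density of a column now lies between $\kappa^{2m}$ and $\kappa^{-2m}$. So a column has type $i$ with probability at least $\kappa^{2m}q\delta$, and its conditional density is at least $\kappa^{4m}$ times that in the uniform case. Lemma 6 therefore holds once $q$ and $\rho$ are replaced by $\kappa^{2m}q$ and $\kappa^{4m^2\ell}\rho$. In Lemma 7 the density bound 1 becomes $1/\kappa$, which changes only the exponent in the bound on $E(W)$.

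## 6. Final remarks

(1) We have not tried to control the dependence of the constants on $m$ and $\eta$. For other random integer programs, [3, 4] obtain bounds that are polynomial in $m$, and we make no such claim here.

(2) The factor $(\log n)^2$ in Theorem 1(b) cannot in general be reduced. Lower bounds of this order for the knapsack problem go back to [9]. The following argument for our model is not needed for the theorems above.

Take $m=2$, $\beta_2=2$ and $\beta_1\in I=[\frac1{20},\frac1{10}]$. Placing every column in row 2 shows that (1) is always feasible and that $\mathcal E$ always holds, with $\eta=\frac1{20}$. The second constraint is never tight, so $u_2=0$.

The sum of $a_{1j}$ over the columns with $c_{1j}-c_{2j}>\frac1{10}$ has mean $0.2025\,n$, so it exceeds $n/10$ with probability $1-o(1)$. On this event $u_1\ge\frac1{10}$ for every $\beta_1\in I$, since otherwise $x^*$ would place all those columns in row 1.

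Put $G=(\log n)^2/(64n)$, and now define $Z(w)$ with $\lambda=16n/\log n$. Then $e^{\lambda G}=n^{1/4}$, and (7) gives $E(Z(w))\le n^{1/4}$. Suppose that $u_1\ge\frac1{10}$ and $\Delta\le G$. By (3), the optimal assignment $\hat x$ satisfies

$$R(\hat x)\le G,\qquad 0\le\beta_1n-(A\hat x)_1\le10G.$$

Let $w=(w_1,0)$ be the rounding of $u$. Let $S$ be the set of columns in which $\hat x$ selects the smaller of $v_{1j}(w)$ and $v_{2j}(w)$; almost surely there are no ties. The pair $(w,S)$ determines $\hat x$, and so confines $\beta_1$ to an interval of length $10G/n$. Moreover, by (5),

$$\sum_{j\in S}\big(|v_{1j}(w)-v_{2j}(w)|-1/n\big)\le G.$$

This condition does not involve $\beta_1$. For each of the $O(n)$ possible $w$, at most $e^{\lambda G}Z(w)$ sets $S$ satisfy it. So the expected number of such pairs is $O(n^{3/2})$, and

$$\int_I\Pr(\Delta\le G)\,d\beta_1\le o(1)+O(n^{1/2}G)\to0.$$

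By Fatou's lemma, for almost every $\beta_1\in I$ we have $E(\Delta)\ge(\log n)^2/(128n)$ for infinitely many $n$.
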